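\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathbb M}
\newcommand{\Ch}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm d}
\newcommand{\tg}{{\Pi^*}}
\newcommand{\hL}{\hat{\mathcal L}}

\title{The Price of Dropping the E-Step:\\ Markovianization and Error Bounds for Diffusion Bridge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

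\begin{document}
\maketitle

\begin{abstract}
Diffusion bridge models are trained by fitting a Markov process to trajectories imputed from a fixed bridge, which is the EM algorithm without its E-step. We determine the worst-case statistical cost of this omission. We first show that every c\`adl\`ag process at finite KL divergence from some Markov law has a unique nearest Markov law, which has the same time marginals and satisfies an exact Pythagorean identity. Let $A$ be the largest factor by which this projection, applied to a given bridge, expands the KL divergence between data distributions. For a finite model class $\PP$ that contains the optimal model, and with the loss averaged over the imputation, the error in R\'enyi divergence is at most $(1+\sqrt A)^2\log(|\PP|/\delta)/n$ with probability $1-\delta$. No smoothness or boundedness of the models is needed. The constant is optimal for each bridge, while exact maximum likelihood has constant $4$. Time-reversal bridges have $A=1$. Standard Brownian bridges started from $\mathcal N(0,vI)$ have $A\asymp 1+D\sqrt v$ on any domain of diameter $D$, in any dimension, and on the whole real line their M-step is not uniformly consistent even with two candidate models. Discrete flow matching on $\{0,1\}^d$ has $A\ge\sqrt d/9$ with a uniform source and $A=1$ with a masked one.
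\end{abstract}

\section{Introduction}

Denoising diffusions \citep{ho2020,song2021score}, bridge models \citep{peluchetti2021,liu2022}, stochastic interpolants \citep{albergo2023} and discrete flow matching \citep{campbell2024,gat2024} share one training principle. A fixed mechanism, the \emph{bridge}, attaches a random trajectory to each data point, and a Markov process is fitted to these trajectories. \citet{liu2022} interpreted this as expectation maximization (EM) with the E-step removed, and argued that a rich model makes the E-step unnecessary. The imputed process need not be Markov, but its nearest Markov process, its \emph{Markovianization}, still ends in the data distribution. The dynamics and the initialization of the bridge can therefore be chosen almost freely.

This argument leaves two questions. The first is whether Markovianization works in the generality in which it is defined, since the existing derivation is specific to It\^o diffusions. The second is what happens with finitely many data. All bridges give the correct answer in the population limit, so that limit cannot tell us which to use, or whether anything was lost along with the E-step. The error analysis of \citet{liu2022} treats one bridge and assumes asymptotic normality. They leave both a non-asymptotic, high-dimensional theory and the effect of the choice of bridge to future work.

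In this work we answer the first question, and the second for finite model classes. Our results are as follows.

1) Markovianization requires no structure beyond a training loss that is finite for some Markov model. Under this condition, for c\`adl\`ag paths in any Polish space, there is a unique optimal Markov law $\M$. It matches all time marginals, and the excess loss of every Markov model $\P$ equals $\KL(\M\|\P)$ (Theorem~\ref{thm:markov}).

2) The worst-case statistical error of a bridge is governed by one number $A^*\ge1$, the factor by which Markovianization can amplify a change in the data distribution. When the loss is averaged over the imputation, the M-step satisfies an oracle inequality with estimation term $(1+\sqrt{A^*})^2\log|\PP|/n$ (Theorem~\ref{thm:upper}). For every bridge, the constant in the high-probability form of this bound is attained with two models (Theorem~\ref{thm:sharp}). Compared with exact maximum likelihood, dropping the E-step thus multiplies the worst-case sample size, in the high-confidence limit, by exactly
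\[
\Big(\frac{1+\sqrt{A^*}}{2}\Big)^2 .
\]

3) This factor separates bridges in common use (Section~\ref{sec:bridges}). It equals one for time-reversal bridges. For Brownian bridges with a Gaussian initialization it grows linearly with the diameter of the domain, and on an unbounded domain the M-step can fail at any sample size (Proposition~\ref{pro:fail}). For discrete flow matching on $\{0,1\}^d$ with a uniform source it is at least of order $\sqrt d$.

\section{Learning Markov Models from Bridges}\label{sec:setting}

\paragraph{Models and Bridges}
The time set $\TT$ is $[0,1]$, or a finite subset of it containing $0$ and $1$. Trajectories $Z=(Z_t)_{t\in\TT}$ are c\`adl\`ag paths in a Polish space $\mathcal Z$, and the data lie in a Borel set $\Omega\subset\mathcal Z$. We assume that $\mathcal Z$ contains a point $\partial\notin\Omega$, adjoining one if necessary. A path law is \emph{Markov at $t$} if $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t}$ are conditionally independent given $Z_t$. A \emph{model} is any law $\P$ that is Markov at every $t$. We write $\P_t$ for the law of $Z_t$, $\P_S$ for the law of $(Z_t)_{t\in S}$, and $\P^x=\P(\cdot\mid Z_1=x)$.

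A \emph{bridge} is a measurable family of path laws $(\Q^x)_{x\in\Omega}$ with $\Q^x(Z_1=x)=1$. The laws $\Q^x$ need not be Markov. A distribution $\pi$ on $\Omega$ gives the imputed process $\Q^\pi=\int\Q^x\pi(\dd x)$.

\paragraph{Loss Function}
Let $x_1,\dots,x_n$ be i.i.d.\ from $\tg$, and let $\PP$ be a finite class of models. Fix a $\sigma$-finite measure that dominates $\tg$ and all terminal laws $\P_1$, and let $p$ be the density of $\P_1$. The M-step minimizes the negative evidence lower bound:
\begin{equation}\label{eq:loss}
\hat\P\in\arg\min_{\P\in\PP}\hL(\P),\qquad
\hL(\P)=\frac1n\sum_{i=1}^n\ell_\P(x_i),\qquad
\ell_\P(x)=-\log p(x)+\KL(\Q^x\|\P^x).
\end{equation}
On a discrete domain $\ell_\P(x)=\KL(\Q^x\|\P)$, and for diffusions this is the score matching loss of \citet{liu2022}. The imputed trajectory is integrated out in \eqref{eq:loss}, as when training redraws it at every visit to a data point. The population version of \eqref{eq:loss} minimizes $\KL(\Q^\tg\|\P)$. An exact E-step would replace $\Q^x$ by $\P^x$, which turns \eqref{eq:loss} into maximum likelihood.

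\paragraph{Markovianization}
A \emph{grid} is a set $S=\{0=t_0<\dots<t_m=1\}\subset\TT$, and limits in $S$ are taken along inclusion. For a path law $\Q$, let $\Q^{[S]}$ be the law that agrees with $\Q$ on each cell $[t_k,t_{k+1}]$ and is Markov at each $t_k$. Its restriction $\Ch_S=(\Q^{[S]})_S$ is the Markov chain with the same consecutive pair marginals as $\Q$. Define the \emph{gap} of $\Q$ by
\[
\Gamma(\Q)=\sup_S J_S,\qquad
J_S=\KL(\Q_S\|\Ch_S)=\sum_{k=1}^{m-1}I\big(Z_{t_{k+1}};Z_{t_0},\dots,Z_{t_{k-1}}\mid Z_{t_k}\big),
\]
where $I$ denotes conditional mutual information under $\Q$.

\begin{thm}\label{thm:markov}
For every path law $\Q$, the infimum of $\KL(\Q\|\P)$ over Markov laws $\P$ equals $\Gamma(\Q)$. If $\Gamma(\Q)<\infty$, then $\Q^{[S]}$ converges in total variation to a Markov law $\M$ with $\M_t=\Q_t$ for all $t$, and
\begin{equation}\label{eq:pyth}
\KL(\Q\|\P)=\Gamma(\Q)+\KL(\M\|\P)\qquad\text{for every Markov law }\P,
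\end{equation}
as an identity in $[0,\infty]$. In particular, $\M$ is the unique minimizer.
\end{thm}

The theorem does not refer to a generator, a semimartingale decomposition, or the well-posedness of an equation. Its hypothesis cannot be relaxed, because every model has infinite loss when $\Gamma(\Q)=\infty$.

\paragraph{Amplification}
Call $\pi$ \emph{admissible} if $\Gamma(\Q^\pi)<\infty$, and let $\M^\pi$ be the Markovianization of $\Q^\pi$. Write $\pi'\preceq\pi$ if $\pi'$ has a bounded density with respect to $\pi$. Such a $\pi'$ is admissible whenever $\pi$ is, because
\[
\KL(\Q^{\pi'}\|\M^\pi)=\KL(\pi'\|\pi)+\int\KL\big(\Q^x\|(\M^\pi)^x\big)\pi'(\dd x)<\infty .
\]
Since $\M^\pi_1=\pi$, data processing gives $\KL(\M^{\pi'}\|\M^\pi)\ge\KL(\pi'\|\pi)$. The reverse comparison is the one that matters for learning.

\begin{mydef}
For admissible $\pi$, the \emph{amplification} $A(\pi)$ is the least $A\in[1,\infty]$ such that
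\[
\KL(\M^{\pi'}\|\M^\pi)\le A\,\KL(\pi'\|\pi)\qquad\text{for all }\pi'\preceq\pi .
\]
The amplification of the bridge is $A^*=\sup\{A(\pi):\pi\text{ admissible}\}$.
\end{mydef}

The number $A^*$ depends on the bridge and the domain, and not on the model class.

\section{Amplification of Common Bridges}\label{sec:bridges}

We now estimate $A^*$ for time reversals (Section~\ref{sec:rev}), for Brownian bridges with an independent Gaussian initialization (Section~\ref{sec:gauss}), and for bridges on a discrete domain (Section~\ref{sec:disc}).

\subsection{Time Reversal}\label{sec:rev}

Suppose that $\Q^x$ is the time reversal of a Markov noising process started at $x$, whose transitions do not depend on $x$. Then $\Q^\pi$ is Markov for every $\pi$. This covers DDPM, masked diffusion, and Brownian bridges from a fixed point.

\begin{pro}\label{pro:rev}
If $\Q^\pi$ is Markov, then $A(\pi)=1$. Conversely, suppose that each $\Q^x$ is Markov, and that $\pi$ is admissible and finitely supported with entropy $H(\pi)>0$. Then
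\begin{equation}\label{eq:lower}
A(\pi)\ge1+\Gamma(\Q^\pi)/H(\pi).
\end{equation}
Hence, under these conditions, $A(\pi)=1$ only if $\Q^\pi$ is Markov.
\end{pro}

\subsection{Gaussian Initialization}\label{sec:gauss}

The bridge analyzed by \citet{liu2022} starts from a Gaussian that is independent of the data:
\begin{equation}\label{eq:bb}
\Q^x:\qquad \dd Z_t=\frac{x-Z_t}{1-t}\,\dd t+\sqrt\beta\,\dd W_t,\qquad Z_0\sim\mathcal N(0,vI_d),\qquad \beta,v>0 .
\end{equation}
They observed that $\Q^\pi$ is then not Markov in general. The next result measures the consequence.

\begin{thm}\label{thm:gauss}
For the bridge \eqref{eq:bb}, every $\pi$ with a finite second moment is admissible.

(a) Suppose in addition that $\pi$ has support of diameter at most $2s$, or that $W_2^2(\pi',\pi)\le2s^2\KL(\pi'\|\pi)$ for all $\pi'$. Then $A(\pi)\le1+s\sqrt v/\beta$ if $\TT=[0,1]$, and $A(\pi)\le2+2s\sqrt v/\beta$ if $\TT$ is any uniform grid.

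(b) If $\TT=[0,1]$ and $\Omega\subset\RR^d$ has diameter $D\in(0,\infty]$, then
\[
\max\Big\{1,\ \frac{D\sqrt v}{12\beta}\Big\}\le A^*\le1+\frac{D\sqrt v}{2\beta}.
\]
\end{thm}

The dimension does not appear. In continuous time a noise schedule $\varsigma_t>0$ is a deterministic time change, so it affects $A^*$ only through $\beta=\int_0^1\varsigma_t^2\,\dd t$. The amplification diverges in the small-noise limit $\beta\to0$, which leads to flow matching \citep{lipman2023}. It also diverges as $v\to\infty$.

\subsection{Discrete Domains}\label{sec:disc}

In discrete flow matching, each coordinate starts from a source symbol and switches to its data value at an independent uniform time.

\begin{pro}\label{pro:disc}
Let $\Omega=\{0,1\}^d$ and $\TT=[0,1]$. If the source is a mask symbol, then $A^*=1$. If the source is uniform on $\{0,1\}^d$ and independent of the data, then every $\pi$ is admissible and $A^*\ge\sqrt d/9$.
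\end{pro}

\section{Error Analysis}\label{sec:error}

We measure the error by the normalized R\'enyi divergence
\[
R_\alpha(\pi,\rho)=-\frac1{\alpha(1-\alpha)}\log\int(\dd\pi)^{1-\alpha}(\dd\rho)^\alpha,\qquad0<\alpha\le\tfrac12 .
\]
H\"older's inequality gives $R_\alpha\ge-2\log\int\sqrt{\dd\pi\,\dd\rho}\ge\int(\sqrt{\dd\pi}-\sqrt{\dd\rho})^2\ge\TV(\pi,\rho)^2$. When $\dd\rho/\dd\pi\to1$ uniformly, each $R_\alpha$ is asymptotically equivalent to $\KL(\pi\|\rho)$.

\begin{thm}\label{thm:upper}
Take any bridge, any admissible $\tg$ with $A(\tg)\le A<\infty$, and any finite class $\PP$ of models. Put $\alpha=1/(1+\sqrt A)$. The M-step \eqref{eq:loss} satisfies
\begin{equation}\label{eq:oracle}
\E\,R_\alpha(\tg,\hat\P_1)\le\Big(1+\frac1{\sqrt A}\Big)\min_{\P\in\PP}\KL(\M^\tg\|\P)+(1+\sqrt A)^2\,\frac{\log|\PP|}n .
\end{equation}
If $\M^\tg\in\PP$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
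\begin{equation}\label{eq:hp}
R_\alpha(\tg,\hat\P_1)\le(1+\sqrt A)^2\,\frac{\log(|\PP|/\delta)}n .
\end{equation}
\end{thm}

The models may have unbounded or discontinuous drifts and jump rates. For networks whose parameters occupy $b$ bits, $\log|\PP|\le b\log2$. By \eqref{eq:pyth}, the minimum in \eqref{eq:oracle} is the best excess population loss in the class. On a finite time grid it includes the discretization error.

\begin{exa}
For the bridge \eqref{eq:bb} on a domain of diameter $D<\infty$, in continuous time or on any uniform grid, Theorems~\ref{thm:gauss} and~\ref{thm:upper} give
\[
\E\,\TV(\tg,\hat\P_1)^2\le2\min_{\P\in\PP}\KL(\M^\tg\|\P)+\Big(6+\frac{2D\sqrt v}\beta\Big)\frac{\log|\PP|}n .
\]
The data need not have a Lebesgue density, and the second term does not depend on the step size.
\end{exa}

The constant in \eqref{eq:hp} is optimal for each individual bridge.

\begin{thm}\label{thm:sharp}
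Take any bridge for which some distribution other than a point mass is admissible. Let $\alpha\in(0,\frac12]$ and $0<c<(1+\sqrt{A^*})^2$, where $A^*=\infty$ is allowed. There are an admissible $\tg$ and a model $\P$ with $0<R_\alpha(\tg,\P_1)<\infty$ such that
\[
\liminf_{n\to\infty}\frac1n\log\Pr\big[\hL(\P)<\hL(\M^\tg)\big]>-\frac{R_\alpha(\tg,\P_1)}c .
\]
Consequently, for $\PP=\{\M^\tg,\P\}$ and all large $n$, the bound \eqref{eq:hp} with constant $c$ fails for some $\delta$.
\end{thm}

Exact maximum likelihood is the special case $\TT=\{0,1\}$ with $Z_0$ constant. There $A^*=1$, and we recover the classical constant $4$. The ratio $(1+\sqrt{A^*})^2/4$ of the two optimal constants is the price of dropping the E-step.

An infinite amplification can mean that no distribution-free rate exists at all.

\begin{pro}\label{pro:fail}
Take the bridge \eqref{eq:bb} with $\Omega=\RR$, $\TT=[0,1]$, $\beta=1$ and any $v>0$. For every $n$ and every $\epsilon\in(0,\frac12)$, there are a two-point distribution $\tg$ and a model $\P$ with continuous paths such that $\TV(\tg,\P_1)\ge1-2\epsilon$ and the following holds. With probability at least $1-\epsilon$, the M-step over $\{\M^\tg,\P\}$ returns $\P$, while maximum likelihood returns $\M^\tg$.
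\end{pro}

Here $\tg$ depends on $n$, so there is no conflict with asymptotic results for a fixed distribution. If the same dynamics start from a fixed point, then \eqref{eq:hp} holds with constant $4$ for every $\tg$.

\section{Related Works}

Markov projections of It\^o processes go back to \citet{gyongy1986}; see also \citet{brunick2013}. The KL definition and the diffusion case of \eqref{eq:pyth} appear in \citet{liu2022}, and \citet{shi2023} use that case to compute Schr\"odinger bridges. On a finite time set, \eqref{eq:pyth} is classical \citep{chow1968}.

The operation $\Q\mapsto\Q^{[S]}$ is studied by \citet{boubel2018}, \citet{ley2024} and \citet{pitcho2026}. \citet{athreya2023} use the fact that it lowers the entropy relative to a Markov reference. The inequality ``$\ge$'' in \eqref{eq:pyth} is of the kind proved by \citet{csiszar2003} for reverse projections onto log-convex sets. The main new step in Theorem~\ref{thm:markov} is the opposite inequality. \citet{zhang2026} uses a squared-loss Markovization gap as a diagnostic for bridges, and \citet{casado2026} identify the data entropy as the optimal loss of discrete diffusion, which corresponds to $\Gamma=0$.

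Statistical analyses of diffusion models usually fix a time-reversal bridge and a class of distributions \citep[e.g.,][]{oko2023,blunda2026}. The closest results to ours are those of \citet{chewi2025}, who show that DDPM training is asymptotically efficient in regular parametric families, and of \citet{koehler2023}, who relate the efficiency of ordinary score matching to functional inequalities. Theorems~\ref{thm:upper} and~\ref{thm:sharp} treat arbitrary bridges, including non-Markov ones, and identify the constant.

The proof of Theorem~\ref{thm:upper} borrows two ideas. That a comparison with log loss controls exponential moments is the principle of mixability \citep{vanerven2012,vanerven2015}. The passage from exponential moments to R\'enyi risk follows \citet{barron1991} and \citet{zhang2006}.

\section{Conclusion and Limitations}

Whenever the bridge objective is finite for some Markov model, its population optimum generates the data exactly. With finite samples, the worst-case cost of dropping the E-step is determined by the amplification of the bridge. Time reversal incurs no cost, whereas decoupling the initialization from the dynamics can incur an arbitrarily large one.

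Our analysis concerns finite model classes and the loss averaged over the imputation. It does not cover optimization error, or the Monte Carlo error of using one trajectory per data point. The lower bounds are worst cases over data distributions and model classes, and a particular architecture may do better. For the uniform discrete source we have only a lower bound on $A^*$. Imputed processes with infinite gap, as can arise from noiseless interpolation, lie outside the theory.

\appendix
\section{Appendix}

We use the standard properties of KL divergence: the chain rule, data processing, Pinsker's inequality, joint lower semicontinuity, and $\KL(\Q\|\P)=\sup_S\KL(\Q_S\|\P_S)$. We also use that a Markov law remains Markov when it is reweighted by a function of $Z_1$.

\subsection{Markovianization (Theorem~\ref{thm:markov})}

\begin{lem}\label{lem:chain}
If $\P$ is Markov at every point of a grid $S$, then
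$\KL(\Q\|\P)=\KL(\Q\|\Q^{[S]})+\KL(\Q^{[S]}\|\P)$.
\end{lem}

\begin{proof}
Let $V_k$ be the path on $[t_k,t_{k+1}]$ and $F_k$ the path on $[0,t_k]$. By the chain rule,
\[
\KL(\Q\|\P)=\KL(\Q_0\|\P_0)+\sum_k\E_\Q\KL\big(\Q(V_k|F_k)\,\|\,\P(V_k|Z_{t_k})\big).
\]
The $k$th summand equals $I(V_k;F_k|Z_{t_k})+\E_\Q\KL(\Q(V_k|Z_{t_k})\|\P(V_k|Z_{t_k}))$. The mutual informations add up to $\KL(\Q\|\Q^{[S]})$. The other terms, together with the initial one, add up to $\KL(\Q^{[S]}\|\P)$.
\end{proof}

Applied on the time set $S$, the lemma shows that $J_S$ is the minimum of $\KL(\Q_S\|\cdot)$ over Markov chains. Restrictions of Markov laws are Markov. Hence $J_S$ increases with $S$, and $\KL(\Q\|\P)\ge\Gamma:=\Gamma(\Q)$ for every Markov $\P$. This proves the theorem when $\Gamma=\infty$. The next two lemmas prove it when $\Gamma<\infty$.

\begin{lem}\label{lem:exist}
Let $\Gamma<\infty$. Then $\Q^{[S]}$ converges in total variation to a Markov law $\M$ with the time marginals of $\Q$. Moreover $\KL(\Q\|\M)=\Gamma$, the inequality ``$\ge$'' holds in \eqref{eq:pyth}, and
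\begin{equation}\label{eq:eps}
\epsilon_S:=\sum_{k=1}^m\KL\big(\Q_{\{t_{k-1},t_k\}}\|\M_{\{t_{k-1},t_k\}}\big)\longrightarrow0 .
\end{equation}
\end{lem}

\begin{proof}
Put $G_S=\KL(\Q\|\Q^{[S]})$, so that $J_S\le G_S$ by data processing. For $S\subset S'$, Lemma~\ref{lem:chain} on the time set $S'$ with $\P=\Ch_{S'}$ gives $\KL(\Q_{S'}\|(\Q^{[S]})_{S'})\le J_{S'}$. Thus $G_S\le\Gamma$. The same lemma with $\P=\Q^{[S']}$ gives
\[
\KL(\Q^{[S]}\|\Q^{[S']})=G_{S'}-G_S .
\]
So $G_S\uparrow\Gamma$, and by Pinsker's inequality $\Q^{[S]}$ converges in total variation to some law $\M$. Each $\Q^{[S]}$ has the time marginals of $\Q$, and hence so does $\M$.

Fix $t$, and let $f$ and $f'$ be bounded functions of the past and the future of $t$. Since all laws involved have marginal $\Q_t$, convergence in total variation implies $\E_{\Q^{[S]}}[f|Z_t]\to\E_\M[f|Z_t]$ in $L^1(\Q_t)$, and likewise for $f'$. The identity $\E[ff']=\int\E[f|Z_t]\,\E[f'|Z_t]\,\dd\Q_t$ holds under $\Q^{[S]}$ once $t\in S$, so it holds under $\M$. Thus $\M$ is Markov.

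Lower semicontinuity gives $\KL(\Q\|\M)\le\Gamma$, which must be an equality. It also gives ``$\ge$'' in \eqref{eq:pyth}, by passing to the limit in Lemma~\ref{lem:chain}. Finally, $\epsilon_S=\KL(\Ch_S\|\M_S)\le\KL(\Q^{[S]}\|\M)=\Gamma-G_S\to0$.
\end{proof}

For the opposite inequality, note that $\log(\dd\M_S/\dd\P_S)$ is a sum of functions of consecutive pairs. By \eqref{eq:eps} these pairs have almost the same laws under $\Q$ and $\M$. The summands may lack exponential moments, so we truncate them one at a time.

\begin{lem}
If $\Gamma<\infty$ and $\P$ is Markov with $h:=\KL(\M\|\P)<\infty$, then $\KL(\Q\|\P)\le\Gamma+h$.
\end{lem}

\begin{proof}
We have $\Q\ll\M\ll\P$. For each integer $L\ge2$ choose a grid $S$ such that
\[
\epsilon_S\le e^{-4L},\qquad\Big\|\frac{\dd\M_S}{\dd\P_S}-\frac{\dd\M}{\dd\P}\Big\|_{L^1(\P)}\le\frac1L .
\]
This is possible by \eqref{eq:eps} and martingale convergence. Since $\M$ and $\P$ are Markov, $\M$-almost surely $\log(\dd\M_S/\dd\P_S)=\sum_{k=0}^m\xi_k$. Here $\xi_0$ is the log density ratio of the initial laws, and $\xi_k=\xi_k(Z_{t_{k-1}},Z_{t_k})$ is that of the $k$th transition kernels. Below, conditioning on $Z_{t_{-1}}$ means no conditioning.

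Let $\psi(y)=e^{-y}-1+y\ge0$. From $\E_\M[e^{-\xi_k}|Z_{t_{k-1}}]\le1$ and $\sum_k\E_\M\xi_k\le h$ we obtain
\begin{equation}\label{eq:psi}
\sum_k\E_\M\psi(\xi_k)\le h,\qquad\sum_k\M(\xi_k>L)\le\frac h{L-1}.
\end{equation}

\emph{The truncated sum.} Let $f_k=\min(\xi_k,L)$ and $\lambda=e^{-3L}$. For $y\le L$, Taylor's formula gives $\psi(y)\ge e^{-L}y^2/2$, and hence $e^{\lambda y}-1\le\lambda y+\lambda^2e^{2L}\psi(y)$. Also $\psi(f_k)\le\psi(\xi_k)$. Apply the entropy inequality $\E_\mu f\le\KL(\mu\|\nu)+\E_\nu(e^f-1)$ to $\lambda f_k$ and the $k$th pair marginals of $\Q$ and $\M$; for $k=0$ use $\Q_0=\M_0$. Summing over $k$,
\begin{equation}\label{eq:trunc}
\E_\Q\sum_kf_k\le\frac{\epsilon_S}\lambda+h+\lambda e^{2L}h\le h+(1+h)e^{-L}.
\end{equation}

\emph{Removing the truncation.} Let $a_k=\M(\xi_k>L\mid Z_{t_{k-1}})$. Each $a_k$ depends on a single time, so $\E_\Q\sum_ka_k=\E_\M\sum_ka_k\le h/(L-1)$. Moreover $\E_\M[e^{-f_k}|Z_{t_{k-1}}]\le1+a_k\le e^{a_k}$. By the Markov property of $\M$, this gives $\E_\M\exp(-\sum_k(f_k+a_k))\le1$. Therefore
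\[
U_L=\log\frac{\dd\Q}{\dd\M}+\sum_k(f_k+a_k)
\]
satisfies $\E_\Q e^{-U_L}\le1$, and the negative parts of the $U_L$ are uniformly integrable under $\Q$.

By \eqref{eq:psi}, the $\M$-probability that some $f_k\ne\xi_k$ tends to zero. With the choice of $S$, it follows that $\sum_k(f_k+a_k)\to\log(\dd\M/\dd\P)$ in $\M$-probability, and hence in $\Q$-probability. So $U_L\to\log(\dd\Q/\dd\P)$ in $\Q$-probability. Fatou's lemma and \eqref{eq:trunc} give $\KL(\Q\|\P)\le\liminf_L\E_\Q U_L\le\Gamma+h$.
\end{proof}

\subsection{Estimating the Amplification (Proposition~\ref{pro:rev})}

We write $X=Z_1$ for the data point.

\begin{lem}\label{lem:tools}
(a) Let $\pi$ be admissible and $\pi'\preceq\pi$, and let $\Ch_S$ and $\Ch'_S$ be the chains of $\Q^\pi$ and $\Q^{\pi'}$. Then $\KL(\M^{\pi'}\|\M^\pi)\le\liminf_S\KL(\Ch'_S\|\Ch_S)$.

(b) If each $\Q^x$ is Markov, then under $\Q^\pi$ we have $J_S=\sum_{k=0}^{m-2}I(X;Z_{t_k}|Z_{t_{k+1}})$. If in addition $\pi$ is finitely supported, then
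\begin{equation}\label{eq:HJ}
H(\pi)+J_S=I(X;Z_0)+\sum_{k=0}^{m-1}I(X;Z_{t_{k+1}}|Z_{t_k}).
\end{equation}
\end{lem}

\begin{proof}
(a) Fix a grid $S_0$. By Theorem~\ref{thm:markov}, the restrictions of $\Ch'_S$ and $\Ch_S$ to $S_0$ converge to those of $\M^{\pi'}$ and $\M^\pi$. Use lower semicontinuity and data processing, and take the supremum over $S_0$.

(b) Expanding $J_S$ backwards in time gives $\sum_kI(Z_{t_k};Z_{t_{k+2}},\dots,Z_{t_m}|Z_{t_{k+1}})$. Given $X=Z_{t_m}$ the path is Markov, so the $k$th term equals $I(Z_{t_k};X|Z_{t_{k+1}})$. For \eqref{eq:HJ}, write this term as $I(X;Z_{t_{k+1}}|Z_{t_k})+I(X;Z_{t_k})-I(X;Z_{t_{k+1}})$, note that it vanishes for $k=m-1$, and telescope.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rev}]
If $\Q^\pi$ is Markov, then so is $\Q^{\pi'}=\frac{\dd\pi'}{\dd\pi}(Z_1)\Q^\pi$. Hence $\KL(\M^{\pi'}\|\M^\pi)=\KL(\Q^{\pi'}\|\Q^\pi)=\KL(\pi'\|\pi)$.

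For the converse, $\M^{\delta_x}=\Q^x$, and the laws $\Q^x$ are mutually singular. Therefore
\[
H(\pi)+\Gamma(\Q^\pi)=\sum_x\pi(x)\KL(\Q^x\|\M^\pi)\le A(\pi)\sum_x\pi(x)\KL(\delta_x\|\pi)=A(\pi)H(\pi).\qedhere
\]
\end{proof}

\subsection{Gaussian Initialization (Theorem~\ref{thm:gauss})}

Dividing the state by $\sqrt\beta$ replaces $(s,D,v)$ by $(s/\sqrt\beta,D/\sqrt\beta,v/\beta)$. We may therefore assume $\beta=1$.

\paragraph{The Gaussian Channel}
Let $B$ be a Brownian motion independent of $X$, and let $O_\gamma=\gamma X+B_\gamma$ be the observation of $X$ at signal-to-noise ratio (SNR) $\gamma$. Let $\pi$ have a finite second moment and let $\pi'\preceq\pi$. Write $m_\gamma$ and $m'_\gamma$ for the posterior means of $X$ given $O_\gamma$ under $\pi$ and $\pi'$. Let $\mathcal I(\gamma)=I(X;O_\gamma)$ under $\pi$, and let $K(\gamma)$ be the KL divergence of the law of $O_\gamma$ under $\pi'$ from its law under $\pi$. The formulas of \citet{guo2005} and \citet{verdu2010} state that
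\begin{equation}\label{eq:immse}
\mathcal I(\gamma)=\frac12\int_0^\gamma\E_\pi|X-m_r|^2\,\dd r,\qquad K(\gamma)=\frac12\int_0^\gamma\E_{\pi'}|m'_r-m_r|^2\,\dd r .
\end{equation}
The posterior means are continuous $L^2$ martingales under their respective priors. By Doob's inequality and $\pi'\preceq\pi$, both integrands are continuous, so $\mathcal I$ and $K$ are $C^1$. By data processing and lower semicontinuity, $K(\infty)=\KL(\pi'\|\pi)$, and $\mathcal I(\infty)=H(\pi)$ if $\pi$ is finitely supported.

Put $u=t/(1-t)$. The bridge \eqref{eq:bb} has the representation $Z_t/(1-t)=uX+Z_0+B_u$. So $Z_t$ observes $X$ at SNR $g(u)=u^2/(u+v)$. For a grid, put $u_k=t_k/(1-t_k)$ and $\Delta_k=u_{k+1}-u_k$, with $\Delta_{m-1}=\infty$. Since $B$ has independent increments, the pair $(Z_{t_k},Z_{t_{k+1}})$ is equivalent to an observation at SNR $g(u_k)+\Delta_k$.

\paragraph{Admissibility}
By \eqref{eq:immse}, $\mathcal I'\le\frac12\operatorname{tr}\operatorname{cov}(\pi)$. Also $g'\le1$ and $u-g(u)\le v$. Lemma~\ref{lem:tools}(b) gives
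\[
J_S=\sum_{k\le m-2}\big[\mathcal I(g(u_k)+\Delta_k)-\mathcal I(g(u_{k+1}))\big]\le\frac v2\operatorname{tr}\operatorname{cov}(\pi).
\]

\paragraph{A Weighted Integral}
For a bounded nondecreasing $C^1$ function $F$ on $[0,\infty)$ with $F(0)=0$, define
\[
\Sigma_S(F)=\sum_{k=0}^{m-1}\big[F(g(u_k)+\Delta_k)-F(g(u_k))\big],\qquad\Lambda(F)=\int_0^\infty F'(g(u))\,\dd u .
\]
The chain rule gives $\KL(\Ch'_S\|\Ch_S)=\Sigma_S(K)$. For finitely supported $\pi$, \eqref{eq:HJ} gives $H(\pi)+J_S=\Sigma_S(\mathcal I)$.

Let $\TT=[0,1]$. Every grid has refinements for which $\Sigma_S(F)$ is arbitrarily close to $\Lambda(F)$. Indeed, take $u_{m-1}=U$ large and the mesh in $[0,U]$ small. The last term is $F(\infty)-F(g(U))$, and the others approximate $\int_0^UF'(g(u))\,\dd u$. By Lemma~\ref{lem:tools}(a) and the monotonicity of $J_S$,
\begin{equation}\label{eq:Lambda}
\KL(\M^{\pi'}\|\M^\pi)\le\Lambda(K),\qquad H(\pi)+\Gamma(\Q^\pi)=\Lambda(\mathcal I),
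\end{equation}
the second for finitely supported $\pi$. Substituting $\gamma=g(u)$ gives $\Lambda(F)=\int_0^\infty w(\gamma)F'(\gamma)\,\dd\gamma$, where
\begin{equation}\label{eq:w}
w=\frac{(u+v)^2}{u(u+2v)},\qquad
\frac12\sqrt{\frac v\gamma}\le\frac{u+v}{2u}\le w\le1+\frac v{2u}\le1+\frac12\sqrt{\frac v\gamma}.
\end{equation}

\paragraph{Upper Bounds}
Let $\kappa=\KL(\pi'\|\pi)$. Either hypothesis in (a) implies $K(\gamma)\le\kappa\min(1,s^2\gamma)$. If the support has diameter at most $2s$, then $|m'_r-m_r|$ is at most $2s$ times the total variation distance between the two posteriors. The mean KL divergence between these posteriors is at most $\kappa$, so Pinsker's inequality and \eqref{eq:immse} give $K'\le s^2\kappa$. Under the transport inequality, convexity gives $K(\gamma)\le\gamma W_2^2(\pi',\pi)/2\le s^2\gamma\kappa$. Integrating by parts,
\begin{equation}\label{eq:half}
\int_0^\infty\gamma^{-1/2}K'(\gamma)\,\dd\gamma=\frac12\int_0^\infty\gamma^{-3/2}K(\gamma)\,\dd\gamma\le2s\kappa .
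\end{equation}
With \eqref{eq:Lambda} and \eqref{eq:w}, this yields $A(\pi)\le1+s\sqrt v$ in continuous time.

If $\TT=S$ is a uniform grid, then $\KL(\M^{\pi'}\|\M^\pi)=\Sigma_S(K)=\int w_SK'\,\dd\gamma$, where $w_S(\gamma)$ counts the indices $k$ with $g(u_k)\le\gamma<g(u_k)+\Delta_k$. Let $\gamma=g(u)>0$, and let $j$ be the last index with $u_j\le u$. The steps $\Delta_k$ increase with $k$, and $g$ is convex with $g(0)=0$. So a counted index $k<j$ satisfies
\[
\Delta_k>g(u)-g(u_k)\ge(u-u_k)\frac u{u+v}\ge(j-k)\Delta_k\frac u{u+v}.
\]
Hence $w_S(\gamma)\le2+v/u\le2+\sqrt{v/\gamma}$, and \eqref{eq:half} gives $A(\pi)\le2+2s\sqrt v$. This proves (a), and with it the upper bound in (b).

\paragraph{Lower Bound}
Let $\pi$ be uniform on two points of $\Omega$ at distance $D'$, and let $\gamma_0=4/D'^2$. At SNR $\gamma_0$ the nearest-point rule errs with probability $\Pr[\mathcal N(0,1)>1]<0.16$. The binary entropy of $0.16$ is less than $\frac23\log2$, so $\mathcal I(\gamma_0)\ge\frac13\log2$. By \eqref{eq:lower}, \eqref{eq:Lambda} and \eqref{eq:w},
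\[
A(\pi)\ge\frac{\Lambda(\mathcal I)}{\log2}\ge\frac12\sqrt{\frac v{\gamma_0}}\cdot\frac13=\frac{D'\sqrt v}{12}.
\]
Taking the supremum over pairs of points completes the proof. \qed

\subsection{Discrete Domains (Proposition~\ref{pro:disc})}

With a masked source the bridge is a time reversal, so $A^*=1$ by Proposition~\ref{pro:rev}.

With a uniform source, $\Q^x$ is Markov: each coordinate that differs from $x$ flips at rate $1/(1-t)$. Consider the Markov law in which $Z_0$ is uniform and every coordinate flips at rate one. With respect to this law, $\Q^x$ has density $e^d$ on the paths that it charges. By convexity, $\Gamma(\Q^\pi)\le d$ for all $\pi$.

Let $\pi$ be uniform on $\{0^d,1^d\}$. Let $\theta_t=\Pr[X=1^d|Z_t]$, and let $N_t$ be the number of zeros in $Z_t$. Take a uniform grid with step $\epsilon$, and condition on $Z_t$. The event that some coordinate changes from $0$ to $1$ in the next step is impossible if $X=0^d$. If $X=1^d$, it has probability $\phi\ge1-(1-\epsilon)^{N_t}\ge N_t\epsilon-d^2\epsilon^2$. Keeping only the contribution of $X=0^d$ to the mutual information between $X$ and this event gives
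\[
I(X;Z_{t+\epsilon}|Z_t)\ge\E\Big[(1-\theta_t)\log\frac1{1-\theta_t\phi}\Big]\ge\E[\theta_t(1-\theta_t)\phi].
\]
Sum over the grid using \eqref{eq:HJ}, let $\epsilon\to0$, and use the symmetry between $0$ and $1$:
\[
\log2+\Gamma(\Q^\pi)\ge\int_0^1\E[\theta_t(1-\theta_t)N_t]\,\dd t=\frac d2\int_0^1\E[\theta_t(1-\theta_t)]\,\dd t .
\]
Given $X$, the coordinates of $Z_t$ are independent and each is correct with probability $(1+t)/2$. Hence $\E\sqrt{\theta_t(1-\theta_t)}=\frac12(1-t^2)^{d/2}$. By Jensen's inequality, the right side is at least $\frac d8\int_0^{1/\sqrt d}(1-dt^2)\,\dd t=\sqrt d/12$. Now \eqref{eq:lower} gives $A(\pi)\ge\sqrt d/(12\log2)\ge\sqrt d/9$. \qed

\subsection{Statistical Error Analysis (Theorem~\ref{thm:upper})}

For an admissible $\pi$ and a model $\P$, define the excess loss $r_\P=\ell_\P-\ell_{\M^\pi}$. It takes values in $(-\infty,\infty]$ $\pi$-almost surely. Its negative part is $\pi$-integrable, because $\int\KL(\Q^x\|(\M^\pi)^x)\pi(\dd x)=\Gamma(\Q^\pi)<\infty$ and the negative part of a log likelihood ratio is integrable. For $\pi'\preceq\pi$, the chain rule and two applications of \eqref{eq:pyth} to $\Q^{\pi'}$ give
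\begin{equation}\label{eq:excess}
\int r_\P\,\dd\pi'=\KL(\Q^{\pi'}\|\P)-\KL(\Q^{\pi'}\|\M^\pi)=\KL(\M^{\pi'}\|\P)-\KL(\M^{\pi'}\|\M^\pi).
\end{equation}
The subtracted terms are finite.

\begin{lem}\label{lem:mgf}
Let $A(\pi)\le A<\infty$, $\alpha=1/(1+\sqrt A)$ and $\eta=\alpha/\sqrt A$. For every model $\P$,
\[
\int e^{-\eta r_\P}\dd\pi\le\exp\big(-\alpha^2R_\alpha(\pi,\P_1)\big).
\]
\end{lem}

\begin{proof}
Let $C_L=\int e^{-\eta r_\P}\mathbf 1\{r_\P\ge-L\}\,\dd\pi$. By monotone convergence it suffices to bound $C_L$, and we may assume $C_L>0$. Define $\pi'=C_L^{-1}e^{-\eta r_\P}\mathbf 1\{r_\P\ge-L\}\,\pi$, so that $\pi'\preceq\pi$. By \eqref{eq:excess}, data processing and the definition of $A(\pi)$,
\[
-\log C_L=\eta\int r_\P\,\dd\pi'+\KL(\pi'\|\pi)\ge\eta\,\KL(\pi'\|\P_1)+(1-\eta A)\,\KL(\pi'\|\pi).
\]
We have $1-\eta A=\alpha=(1-\alpha)/\sqrt A$. So the right side equals
\[
\frac1{\sqrt A}\big[\alpha\,\KL(\pi'\|\P_1)+(1-\alpha)\,\KL(\pi'\|\pi)\big].
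\]
By Jensen's inequality the bracket is at least $-\log\int(\dd\pi)^{1-\alpha}(\dd\P_1)^\alpha=\alpha(1-\alpha)R_\alpha(\pi,\P_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\pi=\tg$. We may assume that the minimum in \eqref{eq:oracle} is finite. By Lemma~\ref{lem:mgf}, a model with $R_\alpha(\tg,\P_1)=\infty$ has infinite loss almost surely and is never selected, so we discard such models. For the others, put
\[
\bar r_\P=\frac1n\sum_ir_\P(x_i),\qquad T_\P=n\alpha^2R_\alpha(\tg,\P_1)-n\eta\,\bar r_\P .
\]
Independence and Lemma~\ref{lem:mgf} give $\E e^{T_\P}\le1$, and hence $\E e^{T_{\hat\P}}\le|\PP|$.

If $\M^\tg\in\PP$, then $\bar r_{\hat\P}\le0$, and Markov's inequality gives \eqref{eq:hp}. In general, Jensen's inequality gives $\E T_{\hat\P}\le\log|\PP|$. For every $\P\in\PP$ we have $\bar r_{\hat\P}\le\bar r_\P$, and $\E\bar r_\P=\KL(\M^\tg\|\P)$ by \eqref{eq:excess}. Since $\eta/\alpha^2=1+1/\sqrt A$, this proves \eqref{eq:oracle}.
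\end{proof}

\subsection{Optimality of the Constant (Theorem~\ref{thm:sharp})}

We first show that a finite $A^*$ is approached by small perturbations.

\begin{lem}\label{lem:local}
Under the hypothesis of Theorem~\ref{thm:sharp}, let $0<a<A^*<\infty$. There are an admissible $\pi$, a bounded function $f\ne0$ with $\int f\,\dd\pi=0$, and nonzero numbers $\theta$ arbitrarily close to $0$, such that $\pi'=(1+\theta f)\pi$ satisfies $\KL(\M^{\pi'}\|\M^\pi)>a\,\KL(\pi'\|\pi)$.
\end{lem}

\begin{proof}
Choose an admissible $\pi_0$ and some $\pi_1\preceq\pi_0$ with $\KL(\M^{\pi_1}\|\M^{\pi_0})>a\,\KL(\pi_1\|\pi_0)$. If $a\ge1$, such a pair exists by the definition of $A^*$. If $a<1$, any pair with $\pi_1\ne\pi_0$ will do. Put $\pi_s=(1-s)\pi_0+s\pi_1$. All these distributions are admissible, and $\pi_s\preceq\pi_t$ whenever $t<1$. For $s\in[0,1]$ and $t\in[0,1)$ define
\[
\mathcal B(s,t)=\KL(\M^{\pi_s}\|\M^{\pi_t})-a\,\KL(\pi_s\|\pi_t),\qquad\varphi(s)=\mathcal B(s,0),
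\]
so that $\varphi(1)>0$. By \eqref{eq:excess} with $\pi=\pi_0$ and $\P=\M^{\pi_t}$, the difference $\mathcal B(s,t)-\varphi(s)$ is the integral against $\pi_s$ of a function that does not depend on $s$. It is therefore affine in $s$. Since $\mathcal B(t,t)=0$, there are numbers $c_t$ with
\[
\mathcal B(s,t)=\varphi(s)-\varphi(t)-c_t(s-t),\qquad c_0=0 .
\]
For fixed $t$ we have $|\mathcal B(s,t)|\le(A^*+a)\KL(\pi_s\|\pi_t)=O((s-t)^2)$. Thus $\varphi$ is differentiable on $[0,1)$, with $\varphi'(t)=c_t$.

Suppose that every $t\in[0,1)$ has a neighborhood on which $\mathcal B(\cdot,t)\le0$. Then $\varphi$ lies locally below each of its tangents, so it is concave on $[0,1)$. As $\varphi(0)=\varphi'(0)=0$, both $\varphi$ and $\varphi'$ are nonpositive there. Hence
\[
\varphi(1)\le\mathcal B(1,t)\le A^*\,\KL(\pi_1\|\pi_t)\le A^*\log(1/t)\longrightarrow0\qquad(t\uparrow1),
\]
a contradiction. So there is a $t\in[0,1)$ with $\mathcal B(s,t)>0$ for some $s$ arbitrarily close to $t$. Take $\pi=\pi_t$, $f=\dd(\pi_1-\pi_0)/\dd\pi_t$ and $\theta=s-t$.
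\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to find an admissible $\pi$, some $\pi'\preceq\pi$ and a model $\P$ such that
\begin{equation}\label{eq:want}
\KL(\M^{\pi'}\|\P)<\KL(\M^{\pi'}\|\M^\pi),\qquad c\,\KL(\pi'\|\pi)<R_\alpha(\pi,\P_1)<\infty .
\end{equation}
Indeed, let $E_n$ be the event $\{\hL(\P)<\hL(\M^\pi)\}$. By \eqref{eq:excess}, $\int r_\P\,\dd\pi'<0$, so $\pi'^{\otimes n}(E_n)\to1$ by the law of large numbers. Data processing gives
\[
n\,\KL(\pi'\|\pi)\ge\pi'^{\otimes n}(E_n)\log\frac1{\pi^{\otimes n}(E_n)}-\log2 .
\]
Thus $\liminf_n\frac1n\log\pi^{\otimes n}(E_n)\ge-\KL(\pi'\|\pi)$, which is the first assertion with $\tg=\pi$. For the second, take $\delta=2e^{-nR/c}$, where $c\,\KL(\pi'\|\pi)<R<R_\alpha(\pi,\P_1)$.

\emph{The case $A^*<\infty$.} Choose $b>0$ and $a$ with $b^2<a<A^*$ and $(1+b)^2>c$. Take $\pi$ and $\pi'=(1+\theta f)\pi$ from Lemma~\ref{lem:local}, and set
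\[
\rho=\big(1+(1+b)\theta f\big)\pi,\qquad\P=\frac{\dd\rho}{\dd\pi'}(Z_1)\,\M^{\pi'}.
\]
For small $|\theta|$ this is a Markov law with $\P_1=\rho$ and $\KL(\M^{\pi'}\|\P)=\KL(\pi'\|\rho)$. Let $V=\frac12\int f^2\dd\pi$. Since $f$ is bounded, Taylor expansion gives, as $\theta\to0$,
\[
\KL(\pi'\|\pi)\sim\theta^2V,\qquad\KL(\pi'\|\rho)\sim b^2\theta^2V,\qquad R_\alpha(\pi,\rho)\sim(1+b)^2\theta^2V .
\]
So \eqref{eq:want} holds for sufficiently small $\theta$ from the lemma.

\emph{The case $A^*=\infty$.} Choose an admissible $\pi$ and $\pi'\preceq\pi$ with $\tau:=\frac12\KL(\M^{\pi'}\|\M^\pi)>c\,\KL(\pi'\|\pi)$. Let $\P$ follow $\M^{\pi'}$, but replace the final state by $\partial$ independently with probability $1-e^{-\tau}$. This law is Markov, and $\KL(\M^{\pi'}\|\P)=\tau$. Moreover $0<\int(\dd\pi)^{1-\alpha}(\dd\P_1)^\alpha\le e^{-\alpha\tau}$, so $\tau\le R_\alpha(\pi,\P_1)<\infty$. This gives \eqref{eq:want}.
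\end{proof}

\subsection{Failure on Unbounded Domains (Proposition~\ref{pro:fail})}

Let $\pi_q=(1-q)\delta_0+q\delta_D$, with $D$ to be chosen, and take densities with respect to counting measure. Set $p=\epsilon/n$, $\tg=\pi_p$ and $\M=\M^\tg$. With probability at least $1-\epsilon$, all $n$ samples equal $0$. We construct a model $\P$ with $\P_1=\pi_{1-\epsilon}$ and $\ell_\P(0)<\ell_\M(0)$. On that event the M-step then returns $\P$, while maximum likelihood returns $\M$ because $1-p>\epsilon$. Also $\TV(\tg,\P_1)=1-\epsilon-p\ge1-2\epsilon$.

Let $\mathcal I_q$ be the function $\mathcal I$ of \eqref{eq:immse} for the prior $\pi_q$. By Theorem~\ref{thm:markov} and \eqref{eq:Lambda}, the least expected loss of a model under $\pi_q$ is $H(\pi_q)+\Gamma(\Q^{\pi_q})=\Lambda(\mathcal I_q)$. Since $\pi_{p/2}=\frac12(\delta_0+\pi_p)$, evaluating $\M$ under $\pi_{p/2}$ gives $\Lambda(\mathcal I_{p/2})\le\frac12\ell_\M(0)+\frac12\Lambda(\mathcal I_p)$. That is,
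\[
\ell_\M(0)\ge2\Lambda(F),\qquad F=\mathcal I_{p/2}-\tfrac12\mathcal I_p .
\]
By the chain rule, $F(\gamma)$ is the mutual information between $O_\gamma$ and a fair coin that selects the prior $\delta_0$ or $\pi_p$. It is nondecreasing, positive for $\gamma>0$, and depends on $(\gamma,D)$ only through $\gamma D^2$. So $c_p=F(D^{-2})>0$ does not depend on $D$, and \eqref{eq:w} gives $\ell_\M(0)\ge c_pD\sqrt v$. Choose $D$ so that this exceeds $1+\log(1/\epsilon)$.

Now let $\P=\frac{\dd\pi_{1-\epsilon}}{\dd\pi_q}(Z_1)\,\M^{\pi_q}$ for some $q\in(0,1)$. This law is Markov. It has continuous paths, because $\M^{\pi_q}$ is a total variation limit of laws with continuous paths. By Theorem~\ref{thm:gauss}(a) with $\pi'=\delta_0$,
\[
\ell_\P(0)=\KL(\Q^0\|\M^{\pi_q})+\log\frac{1-q}\epsilon\le\Big(1+\frac{D\sqrt v}2\Big)\log\frac1{1-q}+\log\frac1\epsilon .
\]
For small $q$ this is less than $1+\log(1/\epsilon)$, and so $\ell_\P(0)<\ell_\M(0)$. \qed

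\end{document}
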